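# Barriers to Beating Enumeration for the Bilevel Knapsack with Interdiction Constraints

Claude

*Autonomous unpublished manuscript*

We study how much an exact algorithm for the bilevel knapsack problem with interdiction constraints can gain, in the worst case, over enumerating the leader's strategies. For $n$ items, we prove that running time $(2-\varepsilon)^n$, even with an extra pseudopolynomial factor, would yield an $O((2-\varepsilon')^\nu)$ satisfiability algorithm for Boolean formulas and branching programs with $\nu$ variables and size $\nu^2/\log^{12}\nu$. We know of no such algorithm, despite the recent subexponential algorithms for $k$-SAT. The reduction uses unit interdiction costs and coefficients with $O(n/\log n)$ bits. It matches the exponent of enumeration for every budget that is a fixed rational fraction of $n$. Without any complexity assumption, we also construct instances with polynomially bounded coefficients on which branch-and-bound that prunes only by the budget and by online lower bounds needs $2^{(1-\varepsilon)n}$ nodes.

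*Keywords*: knapsack problem; bilevel programming; interdiction; exponential time; lower bounds

## 1. Introduction

In an interdiction game, a leader removes some resources and a follower then optimizes over those that remain. Such a game can be solved by trying every strategy of the leader, and exact algorithms are designed to avoid doing so.

This paper concerns the knapsack interdiction game of DeNegre (2011), denoted DNeg. Caprara et al. (2016) observed that the classical bilevel branch-and-bound scheme degenerates on DNeg into brute force over $\Theta(2^n)$ strategies. Their algorithm CCLW instead generates strategies from the continuous relaxation of the follower's knapsack. In their experiments it usually finds an optimum almost immediately, and the remaining time goes into proving optimality.

How far can this be improved in the worst case? The ordinary knapsack problem is solved in time $2^{n/2}$, up to polynomial factors, by the meet-in-the-middle method of Horowitz and Sahni (1974). We give evidence that for DNeg the base 2 cannot be reduced at all.

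**The literature around DNeg.** Fischetti et al. (2019) and Della Croce and Scatamacchia (2020) developed methods that outperform CCLW in practice. Weninger and Fukasawa (2023) improved on these with a branch-and-bound algorithm whose lower bound comes from an online version of the game. Approximation algorithms are given by Chen et al. (2022) and Weninger (2026).

Caprara et al. (2014) prove that DNeg is $\Sigma_2^p$-complete, and NP-complete under unary encoding. Grüne and Wulf (2025) prove $\Sigma_2^p$-completeness with unit interdiction costs. These results do not address the base of the exponential running time.

**The literature around exponential time.** The closest earlier result is due to Cygan et al. (2016), who show that a $(2-\varepsilon)^n$ algorithm for hitting set would refute the strong exponential time hypothesis. That hypothesis can no longer support a lower bound, since recent manuscripts solve 3-SAT in subexponential time (Claude 2026, OpenAI 2026a; see also MIT Hardness Group et al. 2026). The exponent $n/2$ for subset sum has been improved as well (OpenAI 2026b).

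We therefore reduce from formulas of nearly quadratic size. Through the usual translation into 3-CNF, the new algorithms handle a formula of size $s$ in time $2^{o(s)}$, which guarantees no gain in this range. The difficulty is that standard reductions to knapsack spend at least one item per gate. A tight reduction has to fit almost $\nu^2$ gates into $o(\nu)$ additional items.

**Results and organization of the paper.** Section 2 fixes the notation. In §3, we record the cost of enumeration and give an example on which CCLW enumerates all maximal strategies. The example also shows that Theorem 7 of Caprara et al. (2016) fails as stated.

Section 4 contains our main result, Theorem 2. For unit costs and any budget $\lfloor\beta n\rfloor$ with fixed rational $\beta\in(0,1)$, a constant-factor saving in the exponent of enumeration transfers to the satisfiability of formulas and branching programs of size $\nu^2/\log^{12}\nu$. This gives a tight lower bound for all algorithms, conditional on that satisfiability problem admitting no such saving. We also show that encodings of our kind cannot go beyond quadratic size.

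Section 5 proves an unconditional bound of $2^{(1-\varepsilon)n}$ for a restricted class of optimality proofs. The class includes branch-and-bound with online bounds under any branching rule and any item orders. Section 6 lists the questions left open.

## 2. Definitions and Preliminaries

Every item $i\in[n]=\{1,\dots,n\}$ has a profit $p_i$, a leader's cost $v_i$, and a follower's weight $w_i$. The leader has budget $C_u$ and the follower has capacity $C_l$. All data are positive integers, and $W$ denotes the largest of them. Writing $p(Y)=\sum_{i\in Y}p_i$, and likewise for other vectors, the problem is

$$\text{(DNeg)}\qquad OPT=\min\{K(X): X\subseteq[n],\ v(X)\le C_u\},$$

$$\text{where}\qquad K(X)=\max\{p(Y): Y\subseteq[n]\setminus X,\ w(Y)\le C_l\}.$$

The items outside the interdiction $X$ are its *survivors*, and a *packing* is a set of weight at most $C_l$. Let $K^{LP}(X)$ be the follower's value when fractions of items are allowed.

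We call an instance *simple* if $v_i=1$ and $p_i=w_i+D$ for all $i$, with a common $D$. In other words, the costs are unit and the follower's knapsack is strongly correlated. Logarithms are binary, and $H(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)$.

A *circuit* has arbitrary Boolean gates of fan-in at most two, and its size counts inputs and gates. A *formula* is a tree of such gates whose leaves are labeled by variables. A *branching program* is an acyclic digraph with a source, an accepting sink, and a rejecting sink. Every nonsink node queries a variable and has one outgoing arc for each answer. The size of a formula or branching program is its number of nodes.

We will use two classical tools.

**Fact 1** (Valiant 1976). *Fix a list of at most $s$ input bits. There is a circuit $U$ of size $O(s\log s)$ such that every circuit $\Gamma$ of size at most $s$ on these bits has a program string $\omega$ with $U(\omega,\cdot)=\Gamma(\cdot)$. Both $U$ and $\omega$ can be computed in polynomial time.*

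**Fact 2** (Carter and Wegman 1979). *For positive integers $P$ and $b$, there is an explicit family of $O(P^2)$ maps $[P]\to[b]$ such that any two distinct points collide under at most a fraction $1/b$ of the maps.*

## 3. On the Enumeration of the Leader's Strategies

### 3.1. Two Upper Bounds

The following folklore bounds are the benchmarks for the rest of the paper.

**Proposition 1.** *DNeg can be solved with $O(n2^n)$ arithmetic operations. With unit costs and $C_u=\lfloor\beta n\rfloor$ for fixed $\beta\in(0,1)$, it can be solved with $O(2^{H(\beta)n}\,nW)$ operations.*

**Proof.** Let $F(R)$ be the best profit of a packing inside $R$. If $w(R)\le C_l$, then $F(R)=p(R)$. Otherwise $F(R)=\max_{i\in R}F(R\setminus\{i\})$. Tabulating $F$ gives the first bound. For the second, run the $O(nC_l)$ knapsack dynamic program for each of the $\binom{n}{C_u}$ maximal interdictions. □

### 3.2. The Worst Case of CCLW

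CCLW starts from the mixed-integer program (MIP)

$$\min\Big\{z_0C_l+\sum_i u_i:\ \sum_i v_ix_i\le C_u,\ \ u_i\ge z_i-p_ix_i,\ \ w_iz_0+z_i\ge p_i\Big\},$$

with $x$ binary and $z,u\ge0$. Its optimal interdictions are those that minimize $K^{LP}$.

Each iteration solves the current MIP, extends the interdiction to a maximal one, computes a best reply $Y$, and updates the incumbent value $BEST$. It then imposes

$$\sum_{i\in Y}p_i(1-x_i)\le BEST-1,\qquad z_0(C_l-w_{\max})+\sum_iu_i\le BEST-1. \tag{1}$$

Here $w_{\max}$ and $p_{\max}$ are the largest weight and profit among the items that can be critical. The algorithm stops when the MIP is infeasible or has value at least $BEST+p_{\max}$.

**Example 1.** Let $n\ge4$, $p_i=v_i=w_i=1$, $C_u=\lfloor n/2\rfloor$, and $C_l=\lceil n/2\rceil$. From the first iteration on, $BEST=C_l$. The first cut in (1) excludes only the subsets of the interdiction just evaluated.

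Every maximal interdiction not yet evaluated remains feasible with $z_0=1$ and $z_i=u_i=0$, and this solution has value $C_l<BEST+p_{\max}$. Hence CCLW evaluates all $\binom n{\lfloor n/2\rfloor}$ maximal interdictions.

Theorem 7 of Caprara et al. (2016) asserts that two iterations suffice whenever the follower can pack all survivors of every maximal interdiction. Example 1 meets this hypothesis. The published proof takes $z_0=0$ in the second MIP, which its constraints do not force.

Of course, symmetry breaking disposes of this example. We now turn to a barrier that does not depend on the algorithm.

## 4. Encoding Satisfiability in DNeg

In our reduction the leader chooses an assignment, and the follower reaches a target profit by exhibiting a violated constraint. Section 4.1 turns linear equations into an instance of DNeg. Sections 4.2 and 4.3 build equations that recognize violations with few variables. The parts are assembled in §§4.4 and 4.5.

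### 4.1. From Equations to Items

**Definition 1.** Let $\mathcal F$ be a family of $k$-subsets of an $N$-element set $V$, where $k\ge1$. A *description* of $\mathcal F$ is a system of linear equations with integer coefficients in variables $y\in\{0,1\}^V$ and further binary *auxiliary variables*. We require that a $k$-set belongs to $\mathcal F$ if and only if its incidence vector extends to a solution.

In the next lemma, auxiliary variables cost items, whereas equations only lengthen the numbers. The weights force the leader to spend the entire budget inside $V$, although every item has unit cost.

**Lemma 1.** *Suppose that $\mathcal F$ has a description with $J$ equations, at most $e$ auxiliary variables, and coefficients and right-hand sides of absolute value at most $\Delta$. Let the integers $e,q,n$ satisfy*

$$e\ge\max\{k,\sqrt N\},\qquad 10e\le q\le N-2,\qquad n\ge N+5e.$$

*In polynomial time, one can construct an integer $T$ and a simple instance whose $n$ items include $V$, with $C_u=N-q$ and $W=(n\Delta)^{O(J)}$, such that the following hold.*

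*(a) If more than $q$ elements of $V$ survive $X$, then $K(X)>T$.*

*(b) If $X\subseteq V$ and $|X|=C_u$, then $K(X)\le T$. The intersections with $V$ of the packings of profit $T$ that avoid $X$ are exactly the members of $\mathcal F$ contained in $V\setminus X$.*

*(c) Every feasible interdiction that minimizes $K^{LP}$ is of type (b).*

Note that every feasible interdiction is of type (a) or (b).

**Proof.** We first aggregate the equations digit by digit, as in Karp (1972). Put $Q=(N+e+1)\Delta+1$, multiply the $j$th equation by $Q^{j-1}$, and add. At a binary point every residual has absolute value less than $Q$, so the sum is equivalent to the system.

Let $a_i$ be the coefficients of the resulting equation and $a_0$ its right-hand side. Put $A=1+|a_0|+\sum_i|a_i|$, and note that $A\le Q^J$.

Introduce a set $E$ of $n-N$ items, including one for each auxiliary variable. The others, at least $4e$ in number, are *dummies* with $a_i=0$.

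Put $u=q+1-k$, so that $9e+1\le u\le N$. By Bertrand's postulate there are primes in $(e,2e]$ and in $(2e,4e]$. Their product exceeds $N$, so one of them does not divide $u$. Call it $r$. Then $u>k$ and $u\ge2r+2$.

With $D=4nA$, $M=(n+1)D$, and $\lambda_0=rA+a_0$, define

$$w_i=rM+a_i\quad(i\in V),\qquad w_i=uM+A+a_i\quad(i\in E),$$

$$p_i=w_i+D,\qquad C_l=r(q+1)M+\lambda_0,\qquad T=C_l+(k+r)D.$$

All these numbers are positive and of order $O(n^4Q^J)$.

Consider a set $I=Y\cup Z$ with $Y\subseteq V$ and $Z\subseteq E$. Its weight is $\mu M+\lambda$, where

$$\mu=r|Y|+u|Z|,\qquad\lambda=a(I)+|Z|A.$$

Since $-A<\lambda<nA$ and $A<\lambda_0<nA$, we have $|\lambda-\lambda_0|<D/2$. There are three cases.

- If $\mu>r(q+1)$, then $I$ does not fit.
- If $\mu<r(q+1)$, then $p(I)<C_l-M+D/2+nD<T$.
- If $\mu=r(q+1)$, then $r$ divides $|Z|$. Writing $|Z|=jr$ gives $|Y|=q+1-ju$, and $u>k$ forces $j\le1$.

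Therefore every packing of profit at least $T$ satisfies

$$(|Y|,|Z|)=(q+1,0)\qquad\text{or}\qquad(|Y|,|Z|)=(k,r). \tag{2}$$

For (a), any $q+1$ elements of $V$ fit, because they have $\lambda<A<\lambda_0$. Their profit is greater than

$$C_l-D/2+(q+1)D=C_l+(q+\tfrac12)D, \tag{3}$$

which exceeds $T$ because $k+r\le 5e<q$.

For (b), only the second alternative in (2) is available. Such a packing has profit $w(I)+(k+r)D\le T$. Equality holds if and only if $\lambda=\lambda_0$, that is, $a(I)=a_0$, and this implies $Y\in\mathcal F$.

Conversely, let $Y\in\mathcal F$ avoid $X$. A corresponding solution sets at most $e<r$ auxiliary variables to one. Take their items and add dummies until $|Z|=r$. The result is a packing of profit $T$.

For (c), consider a fractional packing against an interdiction of type (b). Let $y_V\le q$ and $y_E$ be the sums of its coordinates over $V$ and $E$. Its weight is at least $(ry_V+uy_E)M-A$, and $\lambda_0+A\le M$. Hence $ry_V+uy_E\le r(q+1)+1$, and

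$$y_V+y_E=\frac{ry_V+uy_E}{u}+\Big(1-\frac ru\Big)y_V\le q+\frac{r+1}{u}\le q+\frac12 .$$

Its profit is therefore at most the value in (3). Against an interdiction of type (a), the follower obtains strictly more. □

### 4.2. Storing Many Circuits in Few Variables

The coefficients of a single variable can hold the program of a whole circuit. Storing a table in a few long coefficients is a known device in the study of memorization by neural networks; see Vardi et al. (2022). We combine it with a universal circuit.

**Lemma 2.** *Let $\Gamma_1,\dots,\Gamma_m$ be circuits of size at most $s$ on a common vector $\zeta$ of at most $s$ bits. In polynomial time, one can construct $O(s\log s)$ linear equations in $\zeta$ and $m+O(s\log s)$ further binary variables, with integer data in $[-2,2]$. For a given $\zeta$, they are solvable if and only if $\Gamma_c(\zeta)=1$ for some $c$.*

**Proof.** Take $U$ and the programs $\omega_1,\dots,\omega_m$ from Fact 1. Introduce binary variables $\xi_1,\dots,\xi_m$ and a binary vector $\omega$, subject to

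$$\sum_c\xi_c=1,\qquad\omega=\sum_c\xi_c\,\omega_c .$$

Rewrite $U$ with NAND gates, which increases its size by a constant factor. For a gate with inputs $z_1,z_2$, introduce an output variable $z_3$, a slack variable $z_4$, and the equation

$$z_1+z_2+2z_3=2+z_4.$$

A binary $z_4$ satisfying it exists exactly when $z_3=\mathrm{NAND}(z_1,z_2)$. Finally, require the output of $U(\omega,\zeta)$ to be one. □

### 4.3. Reading the Leader's Strategy

Lemma 2 requires a short common input, whereas our constraints will inspect different parts of $V$. We obtain such an input by hashing, in the manner of nonadaptive group testing.

Let $V=[P]\times[g]$, and call $\{j\}\times[g]$ *block* $j$.

**Definition 2.** A *test* consists of a set $S\subseteq[P]$ and a circuit $\Gamma$ on the bits $y_{j,i}$ with $j\in S$. It *accepts* $Y\subseteq V$ if $Y\subseteq S\times[g]$ and $\Gamma$ outputs one on the incidence vector of $Y$.

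**Lemma 3.** *Let $g$ be a constant and $2\le t\le P$. Consider at most $2t$ tests $(S_c,\Gamma_c)$, where $|S_c|=t$ and $\Gamma_c$ has size $O(t)$. The family of $k$-sets accepted by at least one test has a description with $O(t\log^3P)$ auxiliary variables and equations, and with $\Delta\le P$. It can be constructed in polynomial time.*

**Proof.** Say that a map $\varphi:[P]\to[2t]$ *separates* the pair $(c,j)$ if

$$\varphi(j)\notin\varphi(S_c\setminus\{j\}).$$

Here $j$ ranges over all of $[P]$. By Fact 2 and the union bound, every pair is separated by at least half of the maps in the family. We can thus repeatedly choose a map that separates at least half of the remaining pairs. This gives maps $\varphi_1,\dots,\varphi_L$, with $L=O(\log P)$, that together separate all pairs.

For $a\in[L]$, $b\in[2t]$, and $i\in[g]$, consider the *counter*

$$\sum_{j:\ \varphi_a(j)=b}y_{j,i}.$$

One equation identifies it with its binary expansion in $\lfloor\log P\rfloor+1$ auxiliary variables. Let $\zeta$ be the vector of all these variables. It has $O(t\log^2P)$ entries.

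For each test $c$ we build a circuit $\Gamma'_c$ on $\zeta$ that performs two checks.

First, it checks that every counter $(a,b,i)$ with $b\notin\varphi_a(S_c)$ is zero. This is true if $Y\subseteq S_c\times[g]$. It is false if $Y$ meets a block $j\notin S_c$, as a map separating $(c,j)$ shows.

Second, for each $j\in S_c$, fix a map $\varphi_a$ that separates $(c,j)$. If the first check succeeds, counter $(a,\varphi_a(j),i)$ equals $y_{j,i}$. The circuit feeds the lowest bits of these counters into $\Gamma_c$ and checks that the output is one.

Thus $\Gamma'_c(\zeta)=1$ if and only if test $c$ accepts $Y$. Since $\Gamma'_c$ has size $O(t\log^2P)$, Lemma 2 completes the proof. □

### 4.4. Encoding the Assignments

**Definition 3.** A *local system* on $\nu$ Boolean variables is a conjunction of at most $t$ circuits, each of size at most $t$, where $t=\lfloor\nu/\log^5\nu\rfloor$.

Using two items per variable would halve the exponent. Following Cygan et al. (2016), we instead encode several variables by a subset of fixed size in a block.

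**Theorem 1.** *Fix a rational $\beta\in(0,1)$ and $\delta>0$. Given a local system $\Phi$ on $\nu$ variables, with $\nu$ sufficiently large, one can construct in polynomial time an integer $T$ and a simple instance with*

$$n\le\frac{(1+\delta)\nu}{H(\beta)},\qquad C_u=\lfloor\beta n\rfloor,\qquad W=2^{O(n/\log n)}.$$

*If $\Phi$ is satisfiable, then $OPT<T$. Otherwise $OPT=T$, and the first interdiction computed by CCLW is optimal.*

**Proof.** For an integer $g$, put

$$f=\lfloor\beta g\rfloor+1,\qquad h=g-f,\qquad d=\Big\lfloor\log\binom gh\Big\rfloor.$$

As $g\to\infty$, we have $f/g\to\beta$ and $d/g\to H(\beta)$. Fix $g$ such that $h,d\ge1$ and $f/(\beta d)<(1+\delta)/H(\beta)$.

Let $P$ be the least multiple of $t$ with $Pd\ge\nu$, so that $P=(1+o(1))\nu/d$. Set

$$V=[P]\times[g],\qquad N=Pg,\qquad q=Ph,\qquad k=th,\qquad n=\lceil Pf/\beta\rceil.$$

Then $N-q=Pf=\lfloor\beta n\rfloor$, and $n$ obeys the claimed bound. Because $f>\beta g$, we also have $n-N=\Omega(\nu)$.

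Distribute the variables over the blocks, at most $d$ to a block. Fix a surjection from the $h$-subsets of $[g]$ onto $\{0,1\}^d$. Call $R\subseteq V$ *balanced* if it has $h$ elements in every block. A balanced set decodes to an assignment, and every assignment arises in this way.

We use two kinds of tests.

1. Partition the blocks into $P/t$ groups of $t$ blocks. The test of a group accepts those subsets of the group that have more than $h$ elements in some block.
2. For each circuit of $\Phi$, choose $t$ blocks that contain its variables. Its test accepts those subsets of these blocks that have exactly $h$ elements in each block and decode to values on which the circuit outputs zero.

There are at most $P/t+t\le2t$ tests, each of size $O(t)$. Let $\mathcal F$ be the family of $k$-sets that they accept. We claim that a $q$-set $R\subseteq V$ contains no member of $\mathcal F$ if and only if it is balanced and decodes to a satisfying assignment.

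Suppose that $R$ is not balanced. Then some group has at least $k$ elements of $R$ and a block with more than $h$ of them. Indeed, any group with more than $k$ elements qualifies. If there is no such group, all groups have exactly $k$ elements, and we take one that contains an overfull block. Choose $k$ elements of $R$ in this group, including $h+1$ from the overfull block. They form a member of $\mathcal F$.

Suppose that $R$ is balanced. No test of the first kind accepts a subset of $R$. The blocks of a test of the second kind contain exactly $k$ elements of $R$, and this set is accepted exactly when the corresponding circuit is violated. The claim follows.

Lemma 3 describes $\mathcal F$ with $O(\nu/\log^2\nu)$ auxiliary variables and equations. For a suitable $e=\Theta(\nu/\log^2\nu)$ and large $\nu$, all hypotheses of Lemma 1 hold, and the resulting instance has $W=2^{O(n/\log n)}$.

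Parts (a) and (b) of that lemma give the assertions about $OPT$. If $\Phi$ is unsatisfiable, every interdiction of type (b) is optimal, so part (c) gives the last assertion. □

### 4.5. The Main Result

It remains to cut large formulas and branching programs into small pieces.

**Lemma 4.** *For large $\nu$, a formula or branching program with $\nu$ variables and size $s\le\nu^2/\log^{12}\nu$ can be converted in polynomial time into a local system on $\nu+o(\nu)$ variables. The satisfying assignments of the system project onto exactly those of the input.*

**Proof.** Let $t=\lfloor\nu/\log^5\nu\rfloor$. Adding variables does not decrease this bound, so it suffices to produce at most $t$ circuits of size at most $t$.

In a formula, choose a lowest node whose subtree has at least $t/4$ nodes. This subtree has fewer than $t/2+1$ nodes. Replace it by a new variable, and add the constraint that the variable equals the value of the subtree. Repeat until fewer than $t/4$ nodes remain, and require the remaining formula to be true. This creates $O(1+s/t)=o(t)$ variables and constraints.

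In a branching program, sort the nonsink nodes topologically and cut them into $m$ consecutive segments of $\tau$ nodes, the last possibly shorter. For $a=1,\dots,m+1$, introduce $O(\log\nu)$ variables naming the first node $\alpha_a$ of the computation path outside the first $a-1$ segments.

A circuit of size $O(\tau\log\nu)$ computes $\alpha_{a+1}$ from $\alpha_a$ and the variables queried in segment $a$. If $\alpha_a$ is outside the segment, it returns $\alpha_a$. Otherwise it marks the reached nodes in topological order and returns the head of the arc by which the path leaves the segment.

Require these $m$ transitions to be correct, $\alpha_1$ to be the source, and $\alpha_{m+1}$ to be the accepting sink. For a suitable $\tau=\Theta(t/\log\nu)$, every constraint has size at most $t$. We obtain $m=O(\nu/\log^6\nu)=o(t)$ and $o(\nu)$ new variables. □

**Theorem 2.** *Fix a rational $\beta\in(0,1)$ and $0<\varepsilon'<\varepsilon<1$. Suppose that the simple instances of DNeg with $C_u=\lfloor\beta n\rfloor$ can be solved in time*

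$$2^{(1-\varepsilon)H(\beta)n}\,(nW)^{O(1)}.$$

*Then satisfiability of formulas and branching programs with $\nu$ variables and size at most $\nu^2/\log^{12}\nu$ can be decided in time $O(2^{(1-\varepsilon')\nu})$. The same conclusion holds if the assumed algorithm only decides whether a given interdiction is optimal.*

**Proof.** Choose $\delta>0$ with $(1-\varepsilon)(1+\delta)<1-\varepsilon'$. Apply Lemma 4 and Theorem 1, solve the instance, and compare $OPT$ with $T$. Since $W=2^{o(\nu)}$, the total time is $2^{((1-\varepsilon)(1+\delta)+o(1))\nu}$.

For the last statement, take any interdiction $X$ of type (b). Compute $K(X)$ by dynamic programming in time $2^{o(\nu)}$. If $K(X)<T$, the input is satisfiable. Otherwise $K(X)=T$, and the input is unsatisfiable exactly when $X$ is optimal. □

Thus, unless exhaustive search can be improved exponentially for these satisfiability problems, both exponents in Proposition 1 are optimal. The first corresponds to $\beta=1/2$.

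### 4.6. The Limit of the Encoding

After padding with unused variables, our reduction recovers the satisfying assignments by a decoding map that does not depend on the formula. No encoding with this property and $O(\nu)$ items can handle superquadratic size.

**Proposition 2.** *Let $s\le\nu^3$. Suppose that every formula with $\nu$ variables and size at most $s$ is assigned an $n$-item instance and a threshold $T$. Suppose also that one fixed map sends the feasible interdictions with $K(X)<T$ onto the satisfying assignments. Then $s=O(n^2)$.*

**Proof.** The set of these interdictions is determined by the three threshold functions $v(\cdot)\le C_u$, $w(\cdot)\le C_l$, and $p(\cdot)\ge T$. There are $2^{O(n^2)}$ threshold functions of $n$ bits (Muroga 1971).

On the other hand, fix $\min\{\lfloor s/6\rfloor,\binom\nu3\}=\Omega(s)$ distinct clauses, each with three positive literals. The conjunctions of nonempty subsets of them have size at most $s$ and define $2^{\Omega(s)}$ different functions. □

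## 5. An Unconditional Lower Bound

Lemma 1 also yields a bound that needs no complexity assumption. In the spirit of Chvátal (1980), we consider a class of optimality proofs and construct instances on which all of them are long.

### 5.1. Reply Programs

One way to prove a lower bound on $OPT$ is to show how the follower answers every interdiction.

**Definition 4.** A *reply program* is an acyclic digraph with a source. Every nonsink node asks whether a certain item is interdicted and has one outgoing arc for each answer. No path asks about an item twice. Every arc carries a set of items. For every feasible interdiction $X$, the union of the sets on the path of $X$ must be a packing that avoids $X$ and has profit at least $OPT$.

The program may choose its queries adaptively, merge states, and postpone packing decisions. The path-splicing argument below is in the tradition of the lower bounds for regular resolution by Beck and Impagliazzo (2013) and Bonacina and Talebanfard (2017).

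**Theorem 3.** *For every $\varepsilon>0$ there is a constant $L$ such that, for infinitely many $n$, some simple instance with $n$ items and $W\le n^L$ has no reply program with fewer than $2^{(1-\varepsilon)n}$ nodes.*

**Proof.** *The instance.* Fix a prime $\pi\ge23$, and let $g$ be a large multiple of $2\pi$. Put

$$P=\pi+1,\qquad V=[P]\times[g],\qquad h=g/2,\qquad k=g,\qquad q=Ph.$$

The *color* of a subset of a block is the sum of its positions modulo $\pi$. Let $\mathcal F$ consist of two kinds of $k$-sets: those with more than $h$ elements in some block, and the unions of two $h$-sets of equal color from different blocks.

To describe $\mathcal F$, take binary variables $\theta_j$, $\theta_{j,j',c}$, and $\chi_{j,c}$, where $j<j'$ are blocks and $c\in\{0,\dots,\pi-1\}$. Require all the $\theta$ variables to sum to one. For every block $j$, with a nonnegative integer $Q_j$, impose

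$$\sum_c\chi_{j,c}=1,\qquad\sum_i i\,y_{j,i}=\pi Q_j+\sum_c c\,\chi_{j,c},\qquad\sum_iy_{j,i}\ge(h+1)\theta_j.$$

For every triple $(j,j',c)$ and both $b\in\{j,j'\}$, impose

$$\sum_iy_{b,i}\ge h\,\theta_{j,j',c},\qquad\chi_{b,c}\ge\theta_{j,j',c}.$$

Write the $Q_j$ and the slacks in binary. This gives a description with $O(1)$ equations, $O(\log g)$ auxiliary variables, and $\Delta=O(g^2)$, where the constants depend on $\pi$. Lemma 1 with $e=g$ yields a simple instance with $n=(P+5)g$ and $W=n^{O(1)}$.

Every $q$-set contains a member of $\mathcal F$. An unbalanced one has an overfull block, and a balanced one has two blocks of equal color because $P>\pi$. Hence $OPT=T$.

Call $X\subseteq V$ balanced if it has $h$ elements in each block. By Lemma 1(b), the reply to a balanced $X$ meets $V$ in exactly the survivors of two blocks, and these two sets have equal color.

*Completing a block.* Put $g'=g-2g/\pi$. Suppose that $g'$ positions of a block have been decided, half of them as interdicted. We claim that the block can be completed to have $h$ survivors of any prescribed color.

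No residue modulo $\pi$ occurs more than $g/\pi$ times among the remaining $2g/\pi$ positions. Sort them by residue and pair the $i$th with the $(i+g/\pi)$th. Each pair then has two different residues. Let one member of each pair survive. Since $\pi$ is prime, each successive pair enlarges the set of attainable colors until it contains all residues. The claim follows for $g\ge\pi^2$.

*The adversary.* Fix a reply program. Let $\sigma=(\sigma_1,\dots,\sigma_P)$, where each $\sigma_j$ is a binary string of length $g'$ with $g'/2$ ones. The *run* of $\sigma$ answers queries as follows.

Items outside $V$ survive. For $i\le g'$, the $i$th query to block $j$ is answered by the $i$th bit of $\sigma_j$, with one meaning interdicted. Immediately after the $g'$th answer, the block is *closed*: a fixed rule completes it with a color that no earlier closed block has. Later queries to it are answered accordingly. The run stops when $\pi$ blocks are closed.

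At any time, an open block can still be completed to any color. Assign the unused bits of its string to arbitrary unqueried positions, and apply the claim.

Consequently the run cannot reach a sink before it stops. Otherwise one reply, meeting $V$ in two fixed blocks, would be valid for all balanced completions. But some completion gives these two blocks different colors.

Let $\alpha$ be the node at which the run stops, and let $X_j(\sigma)$ be the interdicted set of a closed block $j$. Complete the open block with the color of block $j$, and call the resulting interdiction $X^j$. The reply to $X^j$ contains all survivors of block $j$ and nothing from any other closed block.

This holds for every closed $j$, and there are at least two closed blocks. So the arcs of the run carry no item of any closed block. Therefore *all survivors of block $j$ are carried by the path of $X^j$ after $\alpha$*.

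*Counting.* Put two tuples in the same class if their runs have the same final node, the same open block, and the same number of answers "interdicted." Let $\sigma$ and $\sigma'$ be in the same class, and let $j$ be a closed block.

Follow the run of $\sigma'$ to $\alpha$, and continue along the path of the interdiction $X^j$ constructed from $\sigma$. The combined path asks about no item twice. It has as many answers "interdicted" as the path of $X^j$, hence at most $C_u$. It is therefore the path of a feasible interdiction.

Its reply contains all elements of block $j$ outside $X_j(\sigma)$, so none of them was declared interdicted in the run of $\sigma'$. It follows that

$$|X_j(\sigma)\cap X_j(\sigma')|\ge g'/2=h-g/\pi.$$

The two sets thus differ in at most $2g/\pi$ positions. Given $\sigma$, this leaves at most $2^{H(2/\pi)g}$ choices for $X_j(\sigma')$.

These sets, together with the string of the open block, determine $\sigma'$: rerun the program and record its answers. Hence a class has at most $2^{g+\pi H(2/\pi)g}$ members.

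There are $\binom{g'}{g'/2}^P\ge2^{Pg'}/(g+1)^P$ tuples, and at most $P(n+1)$ classes for each node. The logarithm of the number of nodes is therefore at least

$$\frac{P(1-2/\pi)-1-\pi H(2/\pi)}{P+5}\;n-O(\log n).$$

The coefficient of $n$ tends to one as $\pi\to\infty$. Choosing $\pi$ large, and then $g$ large, proves the theorem. □

### 5.2. Branch-and-Bound with Online Bounds

At a node of a branch-and-bound tree, some of the leader's variables are fixed. Choose any order of the other items and consider the following game. The follower first packs some of the items fixed to survive. The leader then decides on the free items one at a time, within the remaining budget, and the follower must accept or reject each survivor immediately.

We call the value of this game an *online bound*. This is the kind of relaxation introduced by Weninger and Fukasawa (2023). When all variables are fixed, it equals $K(X)$.

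**Corollary 1.** *For every $\varepsilon>0$ there is an infinite family of simple instances with polynomially bounded coefficients and the following property. Consider any tree that branches on the leader's variables, and in which every leaf violates the budget or has an online bound of at least $OPT$. Then the tree has at least $2^{(1-\varepsilon)n}$ nodes, even if the item order is chosen separately at every leaf.*

**Proof.** Use the instances of Theorem 3 for $\varepsilon/2$. By backward induction, the follower has an optimal online strategy that depends only on the position in the order, the remaining budget, and the remaining capacity. This strategy is a layered digraph with $O(nC_uC_l)$ nodes.

Attach such a digraph to every feasible leaf, and put the follower's initial packing on the arc entering the leaf. Send answers that violate the budget to a sink. The result is a reply program whose size exceeds that of the tree by a polynomial factor. Theorem 3 gives the bound for large $n$. □

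## 6. Conclusions

We have shown that an $n$-item instance of DNeg can encode a formula of nearly quadratic size on almost $n$ variables. Any exponential improvement over enumeration would therefore carry over to satisfiability at that size. This remains true for the task of checking whether a given interdiction is optimal, which is the task that Caprara et al. (2016) found to be the bottleneck in practice. For reply programs, the exponent of enumeration is optimal unconditionally.

Three questions remain open. First, Theorem 2 relies on long coefficients, and it leaves room for a $(2-\varepsilon)^n$ algorithm when $W$ is polynomial in $n$. Second, it concerns total running time, including time spent inside a MIP solver, and does not bound the number of MIPs. Third, Theorem 3 does not cover dominance rules or general cutting planes, and it would be interesting to extend it to them.
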